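# Smooth Bilevel Programming under Hard Constraints: Saddle Points that Trap Newton and BFGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth bilevel programming replaces an $\ell_1$ problem by the minimisation of a differentiable, non-convex function $f$. For the Lasso with $\lambda>0$, Poon and Peyré proved that all saddles of $f$ are "ridable", and they use the same solver under hard constraints. We show that the guarantee cannot be extended to that setting, although $f$ still has no spurious minima. For an open set of $3\times6$ basis pursuit designs with a planted sparse vector, Newton's method converges quadratically to an arbitrarily suboptimal point from an open set of initialisations, and every Hessian it meets is positive definite. For the Lasso with small $\lambda$, we show that $\sqrt\lambda$ is the sharp gradient tolerance for a second order test of near-optimality. Finally, we give a three-variable Lasso, with one equality constraint and one observation exactly at the threshold, on which full-memory BFGS converges to a wrong answer from an open set. It starts from the identity matrix and takes unit steps satisfying the strong Wolfe conditions. After repeating columns, this happens with probability tending to one under Gaussian initialisation.

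## 1 Introduction

Sparse regression with both soft and hard constraints reads
$$
\min_{\beta\in\mathbb R^n}\ \|\beta\|_1+L(X\beta),\qquad L(z)=\sum_{j=1}^m\frac{(z_j-y_j)^2}{2\lambda_j}, \tag{1}
$$
where $X\in\mathbb R^{m\times n}$ has columns $X_i$ and $\lambda_j\ge0$. A row with $\lambda_j=0$ stands for the constraint $z_j=y_j$, and such rows are assumed linearly independent. Taking all $\lambda_j=\lambda>0$ gives the Lasso, and taking all $\lambda_j=0$ gives basis pursuit.

The method of Poon and Peyré [1] writes $\beta=u\odot v$, eliminates $u$, and minimises the projected function
$$
f(v)=\min_{u\in\mathbb R^n}\ \tfrac12\|v\|^2+\tfrac12\|u\|^2+L\big(X(u\odot v)\big). \tag{2}
$$
Its minimum $f_*$ is the value of (1). For the Lasso, $f$ is infinitely differentiable and each stationary point is a global minimiser or a strict saddle [1, Theorem 3]. This supports the use of trust-region methods and BFGS. The method is also recommended in [1] for hard constraints, but that theorem needs $\lambda>0$. We ask how much of it survives without this assumption.

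**Comparison with gradient flow.** Under hard constraints, $f$ is still a convex function of $v\odot v$, and gradient flow still reaches $f_*$ from every point without zero entries. The change is in the shape of the saddles. The leading term of $f$ at a saddle is homogeneous of degree two, but it need not be a quadratic form. It can be negative on one cone and strongly convex on another. A method that uses curvature can remain in the second kind of region and never see the descent directions.

**Contributions.**

- Theorem 1 gives basis pursuit problems on which Newton's method converges, from an open set, to a point whose $\ell_1$ norm exceeds the optimum by any prescribed factor. The Hessians are uniformly positive definite, so the usual safeguards are never triggered.
- Theorem 2 quantifies the loss of ridability for the Lasso as $\lambda\to0$. For fixed data with $y$ in the range of $X$, a positive semidefinite Hessian and a gradient of size $o(\sqrt\lambda)$ imply near-optimality. A gradient of size $O(\sqrt\lambda)$ does not.
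- Theorem 3 shows that full-memory BFGS, and the whole convex Broyden class, fails from an open set on an explicit degenerate Lasso with one equality constraint. Corollary 1 turns this into failure with high probability under Gaussian initialisation.

### 1.1 Related works

**Landscapes of smooth parametrisations.** The approach of [1] is extended to analysis priors in [2]. For the Hadamard parametrisation, the strict saddle property holds for every convex $C^2$ loss [3], which excludes hard constraints. General lifts are studied in [4]. Ding and Wright [5] transfer approximate second order conditions from squared-variable formulations to the original problem, under a full-rank condition on the active constraints. Our traps are degenerate points, at which the dual variable is not unique. The convex function underlying (2), and its mirror descent flow, were analysed for basis pursuit by Bonifaci [6].

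**Failure of Newton-type methods.** The classical smooth counterexamples for BFGS [7, 8, 9] fit an objective to one prescribed non-convergent orbit. See [10, 11] for recent counterexamples for BFGS-type methods and DFP, and [12, 13] for failures on nonsmooth convex functions. Here the objective is imposed by (2), the iterates converge, and the failure is stable in the starting point. Convergence to a strict saddle from an open set is shown in [14] for a different sparse optimisation scheme. The closest precedent for Theorem 1 that we know is the example of Mascarenhas [15], where affine scaling with a long step converges to a non-optimal point of a linear program.

## 2 The projected function under hard constraints

Powers of vectors are taken entrywise. As in [1, Theorem 2], duality on the inner problem gives
$$
f(v)=\sup_{\alpha\in\mathbb R^m}\ \frac12\sum_i v_i^2\big(1-(X_i^\top\alpha)^2\big)+\langle y,\alpha\rangle-\frac12\sum_j\lambda_j\alpha_j^2. \tag{3}
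$$
Let $M=\operatorname{diag}(\lambda_j)+X\operatorname{diag}(v^2)X^\top$. This matrix is invertible if $v$ has no zero entry. Wherever it is invertible, $f(v)=\frac12\|v\|^2+\frac12y^\top M^{-1}y$ is analytic. With $\xi=X^\top M^{-1}y$, the associated estimate is $\beta(v)=v^2\odot\xi$, and
$$
\nabla f=v\odot(1-\xi^2),\qquad
\nabla^2f=\operatorname{diag}(1-\xi^2)+4\operatorname{diag}(v\odot\xi)\,X^\top M^{-1}X\operatorname{diag}(v\odot\xi). \tag{4}
$$

Fix a solution $\beta_*$ of (1), so that $v_*=|\beta_*|^{1/2}$ minimises $f$. The next statement is essentially known (compare [6, Theorem 4.2]).

**Proposition 1.** *Every local minimiser of $f$ with finite value is global. Wherever $M$ is invertible,*
$$
2\big(f(v)-f_*\big)\le\sum_i(v_i^2-v_{*,i}^2)(1-\xi_i^2). \tag{5}
$$
*Gradient flow started at a point without zero entries satisfies $f(v(t))-f_*=O(1/t)$.*

*Proof.* By (3), $f$ is convex in $v^2$, which gives the first claim. For (5), bound $f(v_*)$ from below by inserting in (3) the $\alpha$ that is optimal for $v$.

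Along the flow, $\frac{d}{dt}\log|v_i|\ge-1$ and $\|v\|^2\le2f(v(0))$, so the flow exists for all time. The function $\frac12\|v\|^2-\sum_iv_{*,i}^2\log|v_i|$ is bounded below, and by (5) its time derivative is at most $-2(f-f_*)$. Since $f$ is non-increasing along the flow, the rate follows. ∎

### 2.1 An example

For $\kappa>2$, consider
$$
\min_{\beta_0,\beta_1,\beta_2}\ \|\beta\|_1+\tfrac12(\beta_0-1)^2+\tfrac12(\beta_1-\kappa)^2\quad\text{subject to}\quad\beta_1=\beta_2. \tag{6}
$$
The solution is $(0,\kappa-2,\kappa-2)$, and $f_*=2\kappa-\frac32$. Writing $v=(x,w)\in\mathbb R\times\mathbb R^2$, we have $f=\phi(x)+\psi(w)$ with
$$
\phi(x)=\frac{x^2}2+\frac1{2(1+x^2)},\qquad
\psi(w)=\frac{\|w\|^2}2+\frac{\kappa^2}{2(1+h(w))},\qquad
h(w)=\frac{w_1^2w_2^2}{w_1^2+w_2^2},
$$
and $h(0)=0$. The gradient of $f$ is locally Lipschitz.

The origin is stationary, with value $(1+\kappa^2)/2$, so $f(0)/f_*$ is unbounded in $\kappa$. The leading term of $f-f(0)$ is $\frac12(\|w\|^2-\kappa^2h(w))$. It is negative on the diagonals, while on both axes it equals $\frac12\|w\|^2$.

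## 3 Theoretical analysis

We call a step $s$ at $v$ a *Wolfe step* if $\nabla f(v)^\top s<0$ and
$$
f(v+s)\le f(v)+\tfrac1{10}\nabla f(v)^\top s,\qquad|\nabla f(v+s)^\top s|\le\tfrac45\,|\nabla f(v)^\top s|.
$$
These inequalities imply the strong Wolfe conditions with the customary constants $10^{-4}$ and $0.9$ [16]. If the unit step is a Wolfe step, any such line search that tries it first accepts it.

### 3.1 Newton's method for basis pursuit

Let $\bar\beta=\bar v=(0,0,0,0,1,1)$.

**Theorem 1.** *For every $\Gamma>1$ there is a non-empty open set of matrices $X\in\mathbb R^{3\times6}$ for which basis pursuit with $y=X\bar\beta$ has the following properties. First, $\|\bar\beta\|_1\ge\Gamma f_*$. Second, for all $v_0$ in a non-empty open set, the iterates $v_{k+1}=v_k-\nabla^2f(v_k)^{-1}\nabla f(v_k)$ are well defined, and:*

1. *$v_k\to\bar v$ quadratically, and $\beta(v_k)\to\bar\beta$;*
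2. *$c\,\mathrm{Id}\preceq\nabla^2f(v_k)\preceq C\,\mathrm{Id}$ for all $k$, with constants $c,C>0$;*
3. *every step is a Wolfe step, achieves at least $9/10$ of the decrease predicted by the quadratic model, and is shorter than the preceding step.*

The proof is in Appendix A. By Euler's identity, a Newton step cancels the degree-two part of $f$ exactly. The direction of the next error is then set by the degree-three part. We choose $X$ so that the resulting map on directions has an attracting orbit inside a cone where $f$ is strongly convex.

**Remark 1.** Methods that modify the Hessian only when it is not positive definite produce the same iterates. This includes the saddle-free Newton step of [17]. So does a trust-region method with exact subproblem solves, provided its initial radius admits the first step and it does not reduce the radius after steps as in item 3.

**Remark 2.** It matters that $y$ is a combination of fewer than $m$ columns, as it is in compressed sensing. If the columns on the support of a stationary point span $\mathbb R^m$, then (4) and (5) apply there. They show that the point is a global minimiser or a strict saddle.

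### 3.2 The Lasso with small regularisation

For $\lambda>0$ the saddles are strict, but one may have to come very close to them to see negative curvature.

**Theorem 2.** *Consider the Lasso with parameter $\lambda>0$.*

1. *Suppose that $\nabla^2f(v)\succeq0$, $\|\nabla f(v)\|\le\varepsilon$ and $\theta:=\varepsilon\max_i\|X_i\|/\sqrt\lambda\le1/3$. Then*
$$
f(v)-f_*\le\varepsilon\sqrt{f(v)/2}+\theta^{2/3}f_*.
$$
2. *For every $\Gamma>1$ there are $X\in\mathbb R^{3\times6}$, $y\in\mathbb R^3$ and $c,C>0$ such that, for all small $\lambda$, some $v_\lambda$ satisfies*
$$
\nabla^2f(v_\lambda)\succeq c\,\mathrm{Id},\qquad\|\nabla f(v_\lambda)\|\le C\sqrt\lambda,\qquad\|\beta(v_\lambda)\|_1\ge\Gamma f_*.
$$

*Proof.* Let $\Delta=\max_i(\xi_i^2-1)_+$. If $\Delta>0$, let $i$ attain it. By (4), $|v_i|\Delta\le\varepsilon$ and
$$
0\le\nabla^2f(v)_{ii}\le-\Delta+4(1+\Delta)v_i^2\|X_i\|^2/\lambda.
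$$
Hence $\Delta^3\le4\theta^2(1+\Delta)$. Since $4\theta^2<1/2$, this gives $\Delta\le1$, and then $\Delta\le2\theta^{2/3}$. By (5), $2(f(v)-f_*)\le\varepsilon\|v\|+\Delta\|v_*\|^2$. Item 1 follows from $\|v\|^2\le2f(v)$ and $\|v_*\|^2=\|\beta_*\|_1\le f_*$. Item 2 is proved in Appendix A.4. ∎

**Remark 3 (A repair for second order tests).** List each column twice, with weights $v_i$ and $v_i'$, in the spirit of the rank overestimation of Burer and Monteiro [18]. Any direction in this pair of coordinates orthogonal to $(v_i,v_i')$ annihilates the second term of the Hessian in (4). So $1-\xi_i^2$ is an eigenvalue for every $i$. Wherever $M$ is invertible and $\nabla^2f\succeq0$, (5) now gives $f-f_*\le\frac12\|v\|\|\nabla f\|$, uniformly in $\lambda\ge0$. Corollary 1 shows that repeating columns does not protect BFGS.

### 3.3 BFGS for the constrained Lasso

Write $g_k=\nabla f(v_k)$. The convex Broyden class with unit steps sets $s_k=-B_k^{-1}g_k$, $v_{k+1}=v_k+s_k$ and
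$$
B_{k+1}=B_k+\frac{d_kd_k^\top}{Y_k}-\frac{g_kg_k^\top}{G_k}
+\varphi_kG_k\Big(\frac{d_k}{Y_k}+\frac{g_k}{G_k}\Big)\Big(\frac{d_k}{Y_k}+\frac{g_k}{G_k}\Big)^{\!\top}. \tag{7}
$$
Here $d_k=g_{k+1}-g_k$, $Y_k=d_k^\top s_k$, $G_k=-g_k^\top s_k$ and $\varphi_k\in[0,1]$. BFGS is $\varphi_k=0$ and DFP is $\varphi_k=1$. The update satisfies $B_{k+1}s_k=d_k$, and it preserves positive definiteness when $Y_k>0$ [16, Chapter 6].

**Theorem 3.** *For every $\kappa>2$ there is $\omega_0>0$ such that the following holds for problem (6). Let $B_0=\mathrm{Id}$, and let $v_0$ belong to the non-empty open set*
$$
\Omega=\Big\{(x,w):\ \tfrac13<x<\tfrac12,\quad|w_1|^{9/8}<|w_2|<\omega_0|w_1|\Big\}.
$$
*For any choice of $\varphi_k\in[0,1]$, every $B_k$ is positive definite and every $s_k$ is a Wolfe step. Moreover $v_k\to0$ geometrically, and $\beta(v_k)$ converges to the non-optimal point $0$.*

The proof is in Appendix B. The variable $x$ sits at a quartic minimum, where the secant method converges only linearly, so it dominates all scalar products in (7). The $w$-block of $B_k$ therefore stays close to the identity. The iterate $w_k$ jumps from one axis to the other every second step and never lands near a diagonal. A sign pattern makes the diagonal of this block non-decreasing, which keeps the jumps stable for all time.

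The experiments in [1] draw the starting point from a normal distribution. This does not remove the failure.

**Corollary 1.** *Fix $\kappa>2$. For every large $N$ there is a Lasso with one equality constraint and at most $N$ variables, with $f(0)/f_*=(1+\kappa^2)/(4\kappa-3)$, such that the conclusions of Theorem 3 hold with probability at least $1-Ce^{-cN}$ when $B_0=\mathrm{Id}$ and $v_0$ is standard Gaussian. The constants $c,C>0$ depend only on $\kappa$.*

*Proof.* Fix $(z_0,z_1,z_2)\in\Omega$, and take three blocks of $\lceil Nz_i^2\rceil$ variables. Let $b_i$ be the sum of $\beta$ over block $i$, and consider
$$
\min_\beta\ \|\beta\|_1+\frac{(b_0-N)^2+(b_1-\kappa N)^2}{2N}\quad\text{subject to}\quad b_1=b_2.
$$
By (3), its projected function $f_N(v)$ is $N$ times the function $f$ of (6), evaluated at the three block norms of $v/\sqrt N$.

Let $U$ have as orthonormal columns the three normalised blocks of $v_0$, extended by zeros. For $\zeta\in\mathbb R^3$,
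$$
f_N(\sqrt NU\zeta)=Nf(\zeta),\qquad\nabla f_N(\sqrt NU\zeta)=\sqrt NU\nabla f(\zeta).
$$
Let $(\zeta_k,B_k)$ be the iterates for $f$ started at the block norms of $v_0/\sqrt N$. By induction, the iterates for $f_N$ are $\sqrt NU\zeta_k$, with matrices $UB_kU^\top+\mathrm{Id}-UU^\top$, and the Wolfe tests coincide. Concentration of chi-squared variables gives $\zeta_0\in\Omega$ with the stated probability. ∎

**Remark 4.** Theorem 3 uses the fact that the first observation in (6) equals the threshold $1$. It is stable in the starting point, but we do not claim stability in the data. Its loss mixes soft and hard rows, whereas Theorem 1 concerns pure basis pursuit.

## 4 Conclusion

Hard constraints preserve the absence of spurious minima in smooth bilevel programming, and the convergence of gradient flow. They do not preserve the ridability of saddles. Newton's method and BFGS can converge to a wrong answer from open sets while passing their usual tests. For the Lasso, the same defect appears at gradient tolerance $\sqrt\lambda$.

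These are worst-case statements with unoptimised constants, and they do not say how often failure occurs on real data. We leave open whether unit-step BFGS can be trapped on pure basis pursuit. We also leave open the rescaled limited-memory variant used in the experiments of [1].

## Appendix A. Proofs for Sections 3.1 and 3.2

### A.1 Expansion of $f$

Suppose that $X_5=e_1$ and $X_6=e_2$, so that $y=(1,1,0)$. Write the other columns as
$$
X_i=(b_i/4,\ a_i-b_i/4,\ \ell_i)^\top,\qquad i=1,\dots,4,
$$
and put $v=(w,1+p_1,1+p_2)$ with $w\in\mathbb R^4$. Define the symmetric $2\times2$ matrix $\Sigma(w)$ by
$$
\zeta^\top\Sigma(w)\zeta=\min_{t\in\mathbb R}\sum_{i\le4}w_i^2\,(X_{1i}\zeta_1+X_{2i}\zeta_2+\ell_it)^2. \tag{8}
$$
It is homogeneous of degree two, and analytic where $w\odot\ell\ne0$. Eliminating $\alpha_3$ in (3) gives, near $\bar v$,
$$
\begin{aligned}
f&=\tfrac12\|v\|^2+\tfrac12\mathbf 1^\top\big(\operatorname{diag}(1+p)^2+\Sigma(w)\big)^{-1}\mathbf 1\\
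&=\chi(p_1)+\chi(p_2)+Q_p(w)+\mathcal R(p,\Sigma(w)).
\end{aligned} \tag{9}
$$
Here $\mathcal R(p,\Sigma)=O(\|\Sigma\|^2)$ is analytic, and
$$
\chi(t)=\tfrac12\big((1+t)^2+(1+t)^{-2}\big)=1+2t^2-2t^3+O(t^4),
$$
$$
Q_p(w)=\tfrac12\|w\|^2-\tfrac12\zeta_p^\top\Sigma(w)\zeta_p,\qquad\zeta_p=(1+p)^{-2}.
$$

For $z\in\mathbb R^4$, let $z^w$ be the point of $z+\mathbb R\ell$ with $\sum_iw_i^2\ell_iz_i^w=0$. Then
$$
Q_0(w)=\tfrac12\sum_iw_i^2\big(1-(a_i^w)^2\big),\qquad
P(w):=\partial_{p_1}Q_p(w)\big|_{p=0}=\tfrac12\sum_iw_i^2a_i^wb_i^w.
$$
Differentiating gives $\nabla P(w)=w\odot a^w\odot b^w$ and
$$
A(w):=\nabla^2Q_0(w)=\operatorname{diag}\big(1-(a^w)^2\big)+\frac{4\,(w\odot\ell\odot a^w)(w\odot\ell\odot a^w)^\top}{\|w\odot\ell\|^2}. \tag{10}
$$
Set $\mathcal N(w)=A(w)^{-1}\nabla P(w)$. This map is homogeneous of degree one and commutes with sign changes of the coordinates.

### A.2 An invariant cone

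Fix $K>2$ and $0<\tau\le\frac12$. Let $\gamma_\pm=K\pm(3K+1/K)/7>0$, and choose
$$
a=\big(\tfrac12,\tfrac12,K,0\big),\qquad
b=\big(\tfrac32,-\tfrac32,\tfrac1K-K,\tfrac1K-3K\big),\qquad
\ell=\big(-\tfrac\tau{\gamma_+},-\tfrac\tau{\gamma_-},1,1\big). \tag{11}
$$
Then $y=\frac2K(X_3-X_4)$. Hence $f_*\le4/K$, while $\|\bar\beta\|_1=2$.

**Lemma 1.** *For small $\tau$, there is a non-empty open cone $\mathcal C\subset\mathbb R^4\setminus\{0\}$, invariant under sign changes, such that every non-zero $w\in\overline{\mathcal C}$ satisfies*
$$
w\odot\ell\neq0,\qquad A(w)\succ0,\qquad\mathcal N(w)\in\mathcal C,\qquad\|\mathcal N(w)\|<\tfrac54\|w\|.
$$

*Proof.* Let $u=(\gamma_+/\sqrt\tau,\gamma_-/\sqrt\tau,1,0)$. Then
$$
u^2\odot\ell=(-\gamma_+,-\gamma_-,1,0),\qquad u^2\odot\ell^2=(\tau,\tau,1,0),\qquad a^u=a.
$$

*Positive definiteness.* The diagonal part of $A(u)$ has three positive entries, so $A(u)$ has at least three positive eigenvalues. By the determinant formula for rank-one updates,
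$$
\det A(u)=\frac{D}{1+2\tau}\prod_i(1-a_i^2),\qquad
D:=\sum_iu_i^2\ell_i^2\frac{1+3a_i^2}{1-a_i^2}=\frac{14\tau}3-\frac{1+3K^2}{K^2-1}<0.
$$
The product is also negative, so $A(u)\succ0$.

*A fixed direction.* For $w$ near $u$, we have $\mathcal N(w)=w\odot\rho$, where
$$
\rho_i=\frac{\xi_i(b_i+\nu\ell_i)}{1-\xi_i^2},\qquad\xi=a+t\ell,
$$
and $(t,\nu)$ solves
$$
\sum_iw_i^2\ell_i\xi_i=0,\qquad\sum_iw_i^2\ell_i(b_i+\nu\ell_i)\frac{1+3\xi_i^2}{1-\xi_i^2}=0. \tag{12}
$$
Indeed, the first equation says that $\xi=a^w$. By (10),
$$
A(w)(w\odot\rho)=w\odot\xi\odot(b+\nu'\ell),\qquad\nu'=\nu+\frac{4\sum_iw_i^2\ell_i\xi_i\rho_i}{\|w\odot\ell\|^2},
$$
and the second equation says that $b+\nu'\ell=b^w$.

At $w=u$ the solution is $t=\nu=0$, because $\frac72(\gamma_+-\gamma_-)=3K+1/K$. This gives $\rho=(1,-1,1,0)$, so $\mathcal N(u)$ equals $u$ up to one sign. The Jacobian of (12) in $(t,\nu)$ at this point is the invertible matrix
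$$
J=\begin{pmatrix}1+2\tau&0\\-8/(K^2-1)&D\end{pmatrix}.
$$

*Attraction.* Describe a direction by $z=(\log w_i^2)_{i\le3}$ modulo $\mathbb R\mathbf 1$, together with $w_4/w_3$. In these coordinates $\mathcal N$ acts by
$$
z\mapsto z+2(\log|\rho_i|)_{i\le3},\qquad w_4/w_3\mapsto(\rho_4/\rho_3)(w_4/w_3),
$$
and $u$ is a fixed point. The second component has zero derivative there. The first depends on $w_4$ only through $w_4^2$.

The derivative of the first component in $z$ is $\mathrm{Id}-2VJ^{-1}U$. Here $U\in\mathbb R^{2\times3}$ is the derivative of (12) in $z$, and $V\in\mathbb R^{3\times2}$ is the derivative of $(\log|\rho_i|)_{i\le3}$ in $(t,\nu)$:
$$
U_{\cdot i}=u_i^2\ell_i\Big(a_i,\ b_i\frac{1+3a_i^2}{1-a_i^2}\Big)^{\!\top},\qquad
V_{i\cdot}=\ell_i\Big(\frac{1+a_i^2}{a_i(1-a_i^2)},\ \frac1{b_i}\Big).
$$
We have $U\mathbf 1=0$ by (12). Substituting (11),
$$
UV=\frac{2\tau}3\begin{pmatrix}5&0\\0&7\end{pmatrix}-\frac1{K^2-1}\begin{pmatrix}1+K^2&K^2\\(1+K^2)(1+3K^2)/K^2&1+3K^2\end{pmatrix}.
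$$
The last matrix has rank one. It follows that
$$
\det(UV)=\frac{140}9\tau^2-\frac{4(6+11K^2)}{3(K^2-1)}\tau,\qquad
\lim_{\tau\to0}\operatorname{tr}(J^{-1}UV)=\frac2{1+3K^2}.
$$
Since $\det J<0$, the determinant of $J^{-1}UV$ is positive for small $\tau$ and tends to zero. Both of its eigenvalues therefore lie in $(0,1)$.

In particular $U$ has rank two. The map $J^{-1}U$ then conjugates the derivative on $\mathbb R^3/\mathbb R\mathbf 1$ to $\mathrm{Id}-2J^{-1}UV$, whose spectral radius is less than one. Choose a norm on the quotient in which the derivative is a contraction, and take its maximum with $|w_4/w_3|$. Every small closed ball around the fixed point is mapped into its interior. Let $\mathcal C$ be the set of $w$ with $w_1w_2w_3\ne0$ whose coordinates lie in such an open ball. The remaining conditions hold by continuity. ∎

### A.3 Proof of Theorem 1

Take $K>2\Gamma$ and the matrix (11), with $\tau$ as in Lemma 1. For small $\delta>0$, consider the open set
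$$
\mathcal O=\{(w,p):\ w\in\mathcal C,\quad0<|p_1|<\delta,\quad|p_2|<\delta|p_1|,\quad\|w\|<\delta|p_1|\}.
$$
Implied constants below do not depend on $\delta$. On $\mathcal C$, derivatives of $\Sigma$ of order $j\le2$ are $O(\|w\|^{2-j})$. Derivatives of $\mathcal R(p,\Sigma(w))$ of order $j$ in $w$, and of any fixed order in $p$, are $O(\|w\|^{4-j})$. Hence on $\mathcal O$,
$$
\nabla^2f=\operatorname{diag}\big(A(w),4\,\mathrm{Id}_2\big)+O(\delta).
$$
By Lemma 1 and homogeneity, this matrix is bounded and uniformly positive definite.

With $z=(w,p)$, the Newton iterate satisfies $\nabla^2f\,z^+=\nabla^2f\,z-\nabla f$. Euler's identity gives $\nabla^2Q_p(w)\,w=\nabla Q_p(w)$, so by (9) this system reads
$$
\begin{aligned}
\big(A(w)+O(\delta)\big)w^++O(\|w\|)\,p^+&=p_1\big(\nabla P(w)+O(\delta)\|w\|\big),\\
\chi''(p_j)\,p_j^++O(\|w\|)\,z^+&=-6p_j^2+O\big(|p_j|^3+\|w\|^2\big),\qquad j=1,2.
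\end{aligned}
$$
The right-hand sides are $O(p_1^2)$, hence so is $z^+$. Substituting this bound in the cross terms, and using $\|w\|\le\delta^2$, we obtain
$$
w^+=p_1\big(\mathcal N(w)+O(\delta)\|w\|\big),\qquad
p_1^+=-\big(\tfrac32+O(\delta)\big)p_1^2,\qquad
p_2^+=O(\delta^2)\,p_1^2.
$$
For small $\delta$, Lemma 1 and compactness give $w^+\in\mathcal C$ and $\|w^+\|<\frac43\delta p_1^2<\delta|p_1^+|$. Also $|p_2^+|<\delta|p_1^+|$ and $0<|p_1^+|<2\delta|p_1|$. So $\mathcal O$ is invariant, and the iterates converge quadratically to $\bar v$. This proves item 2.

By (2), $\beta(v)_i^2\le2f(v)v_i^2$, so the first four entries of $\beta(v_k)$ tend to zero. The constraint $X\beta(v_k)=y$ then gives $\beta(v_k)\to\bar\beta$, which completes item 1.

On $\mathcal O$ we also have
$$
f-2=(2+O(\delta))p_1^2,\qquad\nabla f=4p_1(e_5+O(\delta)),\qquad s:=z^+-z=-p_1(e_5+O(\delta)).
$$
Apply these at $z$ and at $z^+$. The decrease of $f$ is $(\frac12+O(\delta))|\nabla f^\top s|$, the model predicts $\frac12|\nabla f^\top s|$, and the new slope is $O(\delta)|\nabla f^\top s|$. The next step is shorter by a factor $O(\delta)$. This proves item 3.

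Finally, let $X'$ be close to $X$, and let $y'=X'\bar\beta$. Multiplying $(X',y')$ on the left by an invertible matrix does not change $f$. Using such a matrix close to the identity, we may assume $X_5'=e_1$ and $X_6'=e_2$. The conclusions of Lemma 1 are open conditions on a compact set of directions, so they persist, and the argument above applies to $X'$. Since $X$ has full row rank, a small correction of $\frac2K(e_3-e_4)$ is feasible for $(X',y')$. Hence $f_*\le2/\Gamma$ persists too. ∎

### A.4 Proof of Theorem 2, item 2

Use the matrix (11) with $K>2\Gamma$. Let $\Sigma(w,\sigma)$ be defined by adding $\sigma^2(\|\zeta\|^2+t^2)$ inside the minimum in (8). It is jointly homogeneous of degree two and analytic near $(u,0)$. The Lasso function $f$ is given by (9) with $\Sigma(w,\sqrt\lambda)$ in place of $\Sigma(w)$.

Since $A(u)\succ0$, we can fix $\sigma>0$ such that
$$
A_\sigma:=\mathrm{Id}-\tfrac12\nabla_w^2\big(\mathbf 1^\top\Sigma\mathbf 1\big)(u,\sigma)\succ0.
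$$
Take $v_\lambda=(\sqrt\lambda\,u/\sigma,1,1)$. At this point $\Sigma=O(\lambda)$, $\partial_w\Sigma=O(\sqrt\lambda)$, and $\partial_w^2\Sigma$ does not depend on $\lambda$. By (9), as $\lambda\to0$,
$$
f(v_\lambda)\to2,\qquad\nabla f(v_\lambda)=O(\sqrt\lambda),\qquad\nabla^2f(v_\lambda)\to\operatorname{diag}(A_\sigma,4\,\mathrm{Id}_2).
$$
The bounds $\beta(v)_i^2\le2f(v)v_i^2$ and $\|X\beta(v)-y\|^2\le2\lambda f(v)$ give $\beta(v_\lambda)\to\bar\beta$. Since $f_*\le4/K<2/\Gamma$ for every $\lambda$, the claim follows. ∎

## Appendix B. Proof of Theorem 3

Write $v_k=(x_k,w_k)$. A hat denotes the $w$-part of a vector or the $w$-block of a matrix. Put
$$
\omega=|w_{0,2}/w_{0,1}|<\omega_0,\qquad\delta=|w_{0,1}|<\omega^8,\qquad\epsilon=\delta^2\omega^2.
$$
These satisfy
$$
\delta^2\le\omega^{5/2}\epsilon^{3/4}. \tag{13}
$$
All constants $c,C>0$, and those implied by $O(\cdot)$, depend only on $\kappa$. We take $\omega_0$ small relative to them.

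**The variable $x$.** We have $\phi'(x)=x^3(2+x^2)/(1+x^2)^2$, and on $(0,\frac12]$,
$$
\frac{x\phi''(x)}{\phi'(x)}=3-\frac{x^2(6+2x^2)}{(1+x^2)(2+x^2)}\in[2,3].
$$
So $\phi$ is convex there, and
$$
\theta^3\le\phi'(\theta x)/\phi'(x)\le\theta^2\qquad(0<\theta\le1). \tag{14}
$$

**The variable $w$.** For $\{L,S\}=\{1,2\}$, say that $w$ is *aligned with axis $L$* if
$$
0<|w_L|\le\delta\qquad\text{and}\qquad q(w):=|w_S/w_L|\in[\delta^2/\omega^2,\ \omega].
$$
For distinct indices $i,i'$, we have $\partial_i\psi=w_i-\kappa^2(1+h)^{-2}w_iw_{i'}^4/\|w\|^4$. An aligned vector therefore satisfies
$$
\partial_L\psi=\big(1-(1+O(\omega))\kappa^2q^4\big)w_L,\qquad
\partial_S\psi=-\big(\kappa^2-1+O(\omega)\big)w_S. \tag{15}
$$

**Induction hypothesis.** We show that the following hold for all $j\ge0$.

- **(a)** If $j\ge1$, then $x_j/x_{j-1}\in[\frac12,\frac78]$.
- **(b)** The vector $w_j$ is aligned with axis $1$ if $j\equiv0,3\pmod4$, and with axis $2$ otherwise. Moreover $\|w_j\|_\infty\le\delta(6\kappa^2\omega)^{\lceil j/2\rceil}$.
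- **(c)** If $j$ is odd, then $w_j$ has the same signs as $w_{j-1}$. If $j\ge2$ is even and $w_j$ has axis $L$, then $w_{j,L}/w_{j-1,L}<0$ and $w_{j,S}/w_{j-1,S}\ge3$.

They hold for $j=0$. Assume that $v_0,\dots,v_k$ are defined and satisfy them.

**Step 1: the past steps are Wolfe steps.** Let $\vartheta=96\kappa^2\omega\le\frac12$. By (a) and (b),
$$
\|w_j\|^2\le C\delta^2\vartheta^jx_j^4\qquad(j\le k). \tag{16}
$$
For $j<k$, put $\Gamma_j=\phi'(x_j)(x_j-x_{j+1})\ge cx_j^4$ and $\sigma_j=\phi'(x_{j+1})/\phi'(x_j)$. By (14), $\sigma_j\in[\frac18,\frac{49}{64}]$. We use (16), the convexity of $\phi$, and the bounds $\nabla\psi(w)=O(\|w\|)$ and $\psi(w)-\psi(0)=O(\|w\|^2)$. They give
$$
G_j=(1+O(\delta^2))\Gamma_j,\qquad-g_{j+1}^\top s_j=(\sigma_j+O(\delta^2))\Gamma_j,\qquad f(v_j)-f(v_{j+1})\ge(\sigma_j-C\delta^2)\Gamma_j.
$$
So $s_j$ is a Wolfe step, and $\frac15G_j\le Y_j\le\frac89G_j$. In particular $B_0,\dots,B_k$ are positive definite.

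**Step 2: the block $\hat B_j$.** We claim that $|\hat d_{j,i}|\ge|\hat g_{j,i}|$ for $j<k$ and $i=1,2$.

If $j$ is even, the two entries of $w$ keep their signs and exchange roles between $j$ and $j+1$. By (15), both entries of the gradient change sign. If $j$ is odd, the roles are kept. By (c) and (15), the $L$-entry of the gradient changes sign and the $S$-entry at least doubles. This proves the claim.

By (7), the $i$-th diagonal entry of $\hat B_{j+1}-\hat B_j$ is therefore at least $\hat g_{j,i}^2/(8G_j)\ge0$. For $j=0$ this is at least $\epsilon/8$, since $G_0\le1$ and $|\hat g_{0,i}|\ge\delta\omega$. Also, (7) and (16) give $\|\hat B_{j+1}-\hat B_j\|\le C\delta^2\vartheta^j$.

Set $E_j=\mathrm{Id}-\hat B_j^{-1}$, so that $E_0=0$ and $E_j=\hat B_j-\mathrm{Id}+O(\delta^4)$. For $1\le j\le k$ we obtain
$$
\|E_j\|\le C\delta^2,\qquad(E_j)_{ii}\ge\epsilon/9,\qquad\|E_j-E_{j-1}\|\le C\delta^2\vartheta^{j-1}. \tag{17}
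$$

Define
$$
T_j(w)=w-\hat B_j^{-1}\nabla\psi(w)=w-\nabla\psi(w)+E_j\nabla\psi(w).
$$
For $1\le j\le k$ and any $w$ aligned with axis $L$,
$$
T_j(w)_S=(\kappa^2+O(\omega))\,w_S,\qquad T_j(w)_L=(1+O(\omega))\big(\kappa^2q^4+(E_j)_{LL}\big)w_L. \tag{18}
$$
The first formula follows from (15) and $\delta^2|w_L|\le\omega^2|w_S|$. In the second, the off-diagonal entry of $E_j$ contributes $O(\delta^2q)w_L$. This is absorbed by (13), because $q^4+\epsilon\ge q\epsilon^{3/4}$. Hence $T_j(w)$ has the same signs as $w$, and
$$
c\,\epsilon^{3/4}|w_S|\le|T_j(w)_L|\le C\omega^2|w_S|. \tag{19}
$$
By (15), both (18) and (19) also hold for $j=0$ and $w=w_0$.

**Step 3: the next iterate.** If $k=0$, then $x_1/x_0=(1+x_0^2)^{-2}\in[0.64,0.81]$ and $w_1=T_0(w_0)$.

If $k\ge1$, let $r=(x_{k+1}-x_k)/(x_k-x_{k-1})$. The vector $s_k-rs_{k-1}$ has zero $x$-component, and the secant equation gives
$$
B_k(s_k-rs_{k-1})=-g_k-rd_{k-1}. \tag{20}
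$$
The $w$-rows of (20) read $\hat s_k-r\hat s_{k-1}=-\hat B_k^{-1}(\hat g_k+r\hat d_{k-1})$. This is the exact recurrence
$$
w_{k+1}=(1+r)\,T_k(w_k)-r\,T_k(w_{k-1}). \tag{21}
$$
Taking the scalar product of (20) with $s_{k-1}$, and using (16),
$$
-g_k^\top s_{k-1}-rY_{k-1}=-\hat d_{k-1}^\top\hat B_k^{-1}(\hat g_k+r\hat d_{k-1})=O(\delta^2)(1+|r|)\,\Gamma_{k-1}.
$$
By Step 1,
$$
r=\frac{\sigma_{k-1}}{1-\sigma_{k-1}}+O(\delta^2)\in\big[\tfrac18,4\big].
$$
With $\theta=x_k/x_{k-1}$, we have $x_{k+1}/x_k=1-r(1-\theta)/\theta$. By (14), this lies within $O(\delta^2)$ of
$$
\Big[\frac1{1+\theta},\ \frac{1+\theta}{1+\theta+\theta^2}\Big]\subset\Big[\frac8{15},\frac67\Big].
$$
So (a) holds at $k+1$. For $k=0$ we use (21) with $r=0$ and no second term.

**Step 4: $k$ even.** Let $L$ be the axis of $w_k$, and put $m=w_{k,S}$ and $\mu=T_k(w_k)_L$. If $k\ge2$, then $w_{k-1}$ has the same axis, its $L$-entry has the opposite sign, and $0<w_{k-1,S}/m\le\frac13$. The two terms of (21) thus have the same sign in coordinate $L$. By (18) and (19),
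$$
\frac{w_{k+1,S}}m\in\Big[\frac{\kappa^2}2,6\kappa^2\Big],\qquad
\frac{w_{k+1,L}}\mu\ge1,\qquad
c\,\epsilon^{3/4}\le\Big|\frac{w_{k+1,L}}m\Big|\le C\omega^2. \tag{22}
$$
By (13), any interval of the form $[c\,\epsilon^{3/4},C\omega^2]$ lies in $[\delta^2/\omega^2,\omega]$ when $\omega_0$ is small. So $w_{k+1}$ is aligned with axis $S$ and has the same signs as $w_k$. Since $|m|\le\omega\|w_k\|_\infty$, properties (b) and (c) hold at $k+1$.

**Step 5: $k$ odd.** Write $k=l+1$, and take $L,S,m,\mu$ from Step 4 applied at $l$. We first show that
$$
T_{l+1}(w_l)_L=(1+O(\omega))\,\mu. \tag{23}
$$
By (18), it suffices to check that $\|E_{l+1}-E_l\|\le C\omega\big(q(w_l)^4+(E_l)_{LL}\big)$. If $l\ge4$, this follows from (17), since $\delta^2\vartheta^4\le C\omega^2\epsilon$. If $l\in\{0,2\}$, the left side is $O(\delta^2)=O(\omega^{16})$, so it is enough to have $q(w_l)\ge c\omega^3$. This is clear for $l=0$. For $l=2$, it follows from $|w_{2,1}|\ge|w_{1,1}|\ge c\omega^4\delta$ and $|w_{2,2}|\le6\kappa^2\omega\delta$.

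Now $w_{l+1}$ is aligned with axis $S$. Inserting (18), (19), (22) and (23) in (21),
$$
w_{l+2,S}=-\big(r\kappa^2+O(\omega)\big)m,\qquad
\frac{w_{l+2,L}}{w_{l+1,L}}=(1+r)\kappa^2-r\frac{\mu}{w_{l+1,L}}+O(\omega)\in[3,6\kappa^2].
$$
The last inclusion uses $\kappa>2$ and $0<\mu/w_{l+1,L}\le1$. With (22), it gives $|w_{l+2,L}/w_{l+2,S}|\in[c\,\epsilon^{3/4},C\omega^2]$. So $w_{l+2}$ is aligned with axis $S$. Its large entry has changed sign, its small entry has grown by a factor of at least three, and $\|w_{l+2}\|_\infty\le6\kappa^2\omega\|w_l\|_\infty$. Thus (b) and (c) hold at $k+1$.

Every constant above was derived from the explicit bounds (a)–(c), so none depends on $k$, and the induction is complete. By (a) and (b), $v_k\to0$ geometrically. By Step 1, all steps are Wolfe steps and all $B_k$ are positive definite. Finally,
$$
\beta(v)=\Big(\frac{x^2}{1+x^2},\ \frac{\kappa h(w)}{1+h(w)},\ \frac{\kappa h(w)}{1+h(w)}\Big),
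$$
so $\beta(v_k)\to0$. ∎
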